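\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Exa}[Lem]{Example}

\newcommand{\md}{\,\mathrm d}
\newcommand{\dopt}{d^{opt}}
\newcommand{\uopt}{u^{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title[Optimal draw-down by moving the barrier]{A first variation approach to
the optimal draw-down function and dividends barrier of spectrally negative
Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Avram and Goreac applied Pontryagin's maximum principle to de Finetti's
dividends problem stopped at a generalized draw-down time, with a bound on the
area under the draw-down function. They found that an optimal draw-down
function has three possible behaviors: it is constant, it has maximal slope,
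or it solves a structure equation. The optimal barrier satisfies
transversality conditions.

We give a short proof of their theorem which uses neither the maximum principle
nor a multiplier rule. Any change of area is compensated by moving the barrier,
and a one-sided Taylor estimate controls the cost of doing so. The multiplier
is explicit and nonnegative, and it vanishes unless the area bound is attained.

We assume that the area bound is positive, that an optimal pair exists with
barrier above the initial capital, and that the exit rate is positive and $C^1$.
Second derivatives are needed only to write the costate equation in
differential form.
\end{abstract}

\maketitle
\tableofcontents

\section{A brief review of dividends optimization with draw-down stopping}
\label{s:review}

{\bf Dividends until a draw-down time}.
Let $X_t$ be a strong Markov process without positive jumps, started at $a$,
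and let $\overline X_t$ be its running maximum. In the barrier version of de
Finetti's problem \cite{dF}, the surplus above a level $b\geq a$ is paid out
until ruin. One may stop instead when the surplus falls below
$\overline X_t-d(\overline X_t)$, for a given function $d$. Such generalized
draw-down times appear in the work of Az\'ema and Yor \cite{AY}. For L\'evy
processes and prescribed $d$, they were used in dividend and tax problems in
\cite{AVZ,WZ}.

For Markov processes the basic quantity is the differential exit rate
\cite{LLZ,ALL}
\begin{equation}\label{nu}
\nu(x,y)=\nu_q(x,y):=\lim_{\eps\downarrow0}\frac1\eps
\Big(1-E_x\big[e^{-qT_{x+\eps,+}};\,T_{x+\eps,+}<T_{y,-}\big]\Big),
\end{equation}
where $q$ is the discount rate and $T_{z,\pm}$ are the times of first passage
above and below $z$. In the setting of \cite[Sec.~3]{AG}, the expected
discounted dividends equal
\begin{equation}\label{V}
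V^b(a)=\frac{1}{\nu(b,b-d(b))}\exp\Big(-\int_a^b\nu(t,t-d(t))\md t\Big).
\end{equation}
This formula serves only as motivation: the problem studied below is
deterministic.

{\bf Optimization by the maximum principle}.
Avram and Goreac \cite{AG} maximize \eqref{V} over both $b$ and $d$, subject to
$\int_a^bd(t)\md t\leq K$. The problem and its optimality conditions
\cite[Thm.~1]{AG} are due to them. They take $d'$ as a control, add the area as
a second state variable, and invoke the maximum principle \cite{PBGM}. We know
of no other proof of their theorem.

That route needs the principle for measurable controls, with a free terminal
time and a terminal constraint. Even the simplified proofs of the principle with
endpoint constraints \cite{Kor,DO} rest on packages of needle variations and a
finite dimensional multiplier rule; the proof in \cite{DO} adds a compactness
argument, and is written for piecewise continuous controls. One must also
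exclude a zero multiplier in front of the cost. This normality question (see
\cite{TAT}) is not discussed in \cite{AG}.

{\bf Optimization by moving the barrier}.
Here the free terminal time is used to remove the terminal constraint. Perturb
the optimal $d$, and move $b$ until the area is restored. The multiplier is then
the ratio of the marginal cost of $b$ to its marginal area. The only obstacle is
that $d$ is merely Lipschitz, so the cost is not known to be differentiable in
$b$. However, if $d$ is continued beyond the optimal barrier with the cheapest
slope, then one linear function bounds the change in cost from above, to first
order, on \emph{both} sides of the barrier. This is Lemma~\ref{l:est}. The rest
is the intermediate value theorem and one integration by parts.

The ingredients are classical. Convex variations are standard, and so is the
restoration of an isoperimetric constraint by a second parameter
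\cite[Sec.~12]{GF}. Letting a constraint determine the terminal time is the
stopping condition of Bryson and Denham \cite{BD}. Free time transversality
conditions have been obtained without a change of time in \cite{CLV,BV}, and
the perturbation of the end-time in \cite{BV} is the closest relative of
Lemma~\ref{l:est}; see also \cite{HS}. Our contribution is to combine these
devices into a complete elementary proof of \cite[Thm.~1]{AG}. No result of
the works cited is used in it.

{\bf Contents}.
Section~\ref{s:problem} states the variational problem. Section~\ref{s:proof}
derives the optimality conditions, which are collected in Theorem~\ref{t:main}.
Section~\ref{s:levy} treats L\'evy processes, and shows by an example why two
points in the original statement have to be made precise. Equation numbers
quoted from \cite{AG} refer to the arXiv version.

\section{The variational problem, with a bound on the draw-down area}
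\label{s:problem}

Fix an area bound $K\in(0,\infty]$, a maximal slope $u^*\in(0,1]$, and a
nonempty interval $I\subset[0,\infty)$ of initial values. Let $\cD$ be the
convex set of Lipschitz functions $d$ on $[a,\infty)$ such that
\[
d(a)\in I,\qquad 0\leq d'\leq u^*\quad\text{a.e.}
\]
For $d\in\cD$ and $a\leq b<\infty$, put
\[
J(d,b):=\int_a^b\nu(t,t-d(t))\md t+\log\nu(b,b-d(b)),\qquad
A(d,b):=\int_a^bd(t)\md t.
\]
Since $J=-\log V^b(a)$, the problem is
\begin{equation}\label{P}
\text{minimize } J(d,b)\quad\text{over } d\in\cD,\ b\geq a,\quad
\text{subject to } A(d,b)\leq K.
\end{equation}

\begin{Ass}\label{a:C1}
The function $\nu$ is positive and of class $C^1$ on the convex set
$\bigcup_{c\in I}\{(x,y):x\geq a,\ y\leq x-c\}$, with one-sided derivatives at
boundary points.
\end{Ass}

\begin{Rem}
For $u^*=1$ and $I=[0,d_0]$, problem \eqref{P} is \cite[(23)]{AG}, where the
terminal term of $J$ is written as its initial value plus the integral of its
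derivative. A prescribed initial value corresponds to a one-point $I$, and the
absence of an area constraint to $K=\infty$. If $\nu$ blows up on the diagonal,
as for Brownian motion, the optimality equations have no meaning at $d(a)=0$,
and one takes $I=(0,d_0]$. In \cite{AG}, $\nu$ is assumed twice differentiable.
\end{Rem}

To state the conclusions we need the extended Hamiltonian of \cite[(33)]{AG},
\begin{equation}\label{H}
H^+(t,d,u,p,r):=\nu+\frac{\partial_1\nu+\partial_2\nu}{\nu}
+\Big(p-\frac{\partial_2\nu}{\nu}\Big)u+rd,
\end{equation}
in which $\nu$ and its derivatives are evaluated at $(t,t-d)$.

\section{Solving the variational problem by a one-sided first variation}
\label{s:proof}

Let $(\dopt,b^*)$ be an optimal pair for \eqref{P}, with $b^*>a$, cost $J^*$ and
area $A^*$. Write $\uopt=(\dopt)'$, and $f[t]:=f(t,t-\dopt(t))$ for any function
$f$ of two variables. Set
\begin{equation}\label{kappa}
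\lambda:=\frac{\partial_2\nu}{\nu}[b^*],\qquad
w:=\begin{cases}u^*,&\lambda\geq0,\\ 0,&\lambda<0,\end{cases}\qquad
\kappa:=\Big(\nu+\frac{\partial_1\nu+\partial_2\nu}{\nu}\Big)[b^*]-\lambda w.
\end{equation}
Thus $w$ maximizes $\lambda u$ over $u\in[0,u^*]$. The values of $\dopt$ beyond
$b^*$ affect neither $J^*$ nor $A^*$, so we may \emph{continue $\dopt$ beyond
$b^*$ with slope $w$}. Then
\begin{equation}\label{key}
\lambda\big(\dopt(b)-\dopt(b^*)\big)\geq\lambda w\,(b-b^*)
\qquad\text{for all } b\geq a.
\end{equation}
Indeed, equality holds for $b\geq b^*$, while for $b<b^*$ the left side is
$-\int_b^{b^*}\lambda\uopt\md t\geq-\lambda w(b^*-b)$.

Take any $d\in\cD$, whatever its area, and put $h:=d-\dopt$. By convexity,
$d_\eps:=\dopt+\eps h$ belongs to $\cD$ for $0\leq\eps\leq1$.

\begin{Lem}\label{l:est}
Let $b_\eps=b^*+\delta_\eps\geq a$, where $\delta_\eps=O(\eps)$ may have either
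sign. As $\eps\downarrow0$,
\begin{align}
A(d_\eps,b_\eps)-A^*&=\dopt(b^*)\,\delta_\eps+\eps\int_a^{b^*}h\md t+o(\eps),
\label{dA}\\
J(d_\eps,b_\eps)-J^*&\leq\kappa\,\delta_\eps
-\eps\int_a^{b^*}\partial_2\nu[t]\,h\md t-\eps\lambda h(b^*)+o(\eps).
\label{dJ}
\end{align}
\end{Lem}

\begin{proof}
Split the integrals at $b^*$. This gives \eqref{dA}, and shows that the integral
term of $J$ changes by
\[
\nu[b^*]\,\delta_\eps-\eps\int_a^{b^*}\partial_2\nu[t]\,h\md t+o(\eps).
\]
Let $\eta_\eps:=\dopt(b_\eps)-\dopt(b^*)$, which is $O(\eps)$. The two
coordinates of the end point $(b,b-d(b))$ move by $\delta_\eps$ and by
$\delta_\eps-\eta_\eps-\eps h(b^*)+o(\eps)$. Hence the logarithmic term changes
by
\[
\frac{\partial_1\nu+\partial_2\nu}{\nu}[b^*]\,\delta_\eps
-\lambda\eta_\eps-\eps\lambda h(b^*)+o(\eps).
\]
Add the two changes, and use $\lambda\eta_\eps\geq\lambda w\delta_\eps$, which
is \eqref{key}.
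\end{proof}

The next two subsections produce a constant $r\geq0$ such that
\begin{equation}\label{r}
\kappa+r\,\dopt(b^*)=0
\end{equation}
and, for every $d\in\cD$ and $h=d-\dopt$,
\begin{equation}\label{VI}
\int_a^{b^*}\big(r-\partial_2\nu[t]\big)h\md t-\lambda h(b^*)\geq0.
\end{equation}

\subsection{Optimality When the Area Constraint Is Absent or Slack}
\label{ss:slack}

Suppose $A^*<K$. By \eqref{dA}, the pairs of Lemma~\ref{l:est} are admissible
for small $\eps$, so the left side of \eqref{dJ} is nonnegative. The choice
$h=0$, $\delta_\eps=\pm\eps$ gives $\kappa=0$, and the choice $\delta_\eps=0$
gives \eqref{VI} with $r=0$. Thus \eqref{r} and \eqref{VI} hold with $r:=0$.

\subsection{Optimality When the Area Constraint Is Saturated}
\label{ss:sat}

Suppose $A^*=K$. Then $\dopt(b^*)>0$, because $K>0$ and $\dopt$ is
nondecreasing. So \eqref{r} defines $r$. Lowering the barrier is admissible,
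and \eqref{dJ} with $h=0$, $\delta_\eps=-\eps$ gives $\kappa\leq0$, that is,
$r\geq0$.

Given $h$, fix $M$ with $M\dopt(b^*)>\big|\int_a^{b^*}h\md t\big|$. By
\eqref{dA}, for small $\eps$,
\[
A(d_\eps,b^*-M\eps)<K<A(d_\eps,b^*+M\eps).
\]
Hence $A(d_\eps,b_\eps)=K$ for some $b_\eps$ with $|b_\eps-b^*|\leq M\eps$. For
this barrier, \eqref{r} and \eqref{dA} give
\[
\kappa\,\delta_\eps=-r\,\dopt(b^*)\,\delta_\eps=\eps r\int_a^{b^*}h\md t+o(\eps).
\]
Insert this in \eqref{dJ}, whose left side is nonnegative, divide by $\eps$, and
let $\eps\downarrow0$. The result is \eqref{VI}.

\subsection{The Three Behaviors and the Transversality Conditions}
\label{ss:three}

Define on $[a,b^*]$ the switching function $S$ and the costate $p$ by
\begin{equation}\label{S}
S(t):=-\lambda+\int_t^{b^*}\big(r-\partial_2\nu[s]\big)\md s,\qquad
p(t):=S(t)+\frac{\partial_2\nu}{\nu}[t].
\end{equation}
Then $S$ is $C^1$, with $S'(t)=\partial_2\nu[t]-r$ and $S(b^*)=-\lambda$.
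Integration by parts turns \eqref{VI} into
\begin{equation}\label{VI2}
S(a)\big(d(a)-\dopt(a)\big)+\int_a^{b^*}S\,(d'-\uopt)\md t\geq0
\qquad\text{for all } d\in\cD.
\end{equation}

{\bf The behaviors}. Choose $d(a)=\dopt(a)$ and $d'=u^*\mathbf 1_{\{S<0\}}$.
The integrand in \eqref{VI2} is then nonpositive, so it vanishes a.e. Therefore
$\uopt=0$ a.e.\ on $\{S>0\}$ and $\uopt=u^*$ a.e.\ on $\{S<0\}$. At any
non-isolated zero of $S$ we have $S'=0$, that is, $\partial_2\nu[t]=r$.

{\bf The end points}. By \eqref{S}, $p(b^*)=0$. The coefficient of $u$ in
\eqref{H} is $S(t)$ along the optimal pair, so $\uopt(t)$ minimizes $H^+$ for
a.e.\ $t$. The minimum is continuous in $t$, and at $b^*$ it equals
$\kappa+r\dopt(b^*)$, which is $0$ by \eqref{r}. If $\dopt(a)$ is interior to
$I$, then \eqref{VI2} with $d=\dopt\pm c$, for a small constant $c>0$, gives
$S(a)=0$.

{\bf The costate equation}. If $\nu$ is twice differentiable, then wherever
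$\uopt(t)$ exists,
\[
p'(t)=\partial_2\nu[t]-r
+\big(\partial_1\partial_2\log\nu\big)[t]
+\big(1-\uopt(t)\big)\big(\partial_2^2\log\nu\big)[t].
\]
The mixed derivatives commute, so this is \eqref{costate} below.

\medskip
Collecting these facts, we obtain the theorem of Avram and Goreac.

\begin{Thm}\label{t:main}
Let Assumption~\ref{a:C1} hold, let $K\in(0,\infty]$, and let $(\dopt,b^*)$ be
optimal for \eqref{P}, with $b^*>a$. There are a constant $r\geq0$ and a
continuous function $p$ on $[a,b^*]$ with the following properties.
\begin{enumerate}
\item For $a\leq\alpha\leq t\leq b^*$,
\begin{equation}\label{pint}
p(t)=p(\alpha)+\int_\alpha^t\partial_2\nu[s]\md s
+\frac{\partial_2\nu}{\nu}[t]-\frac{\partial_2\nu}{\nu}[\alpha]-r(t-\alpha).
\end{equation}
If $\nu$ is twice differentiable, then for a.e.\ $t$,
\begin{equation}\label{costate}
p'(t)=\partial_2\Big(\nu+\frac{\partial_1\nu+\partial_2\nu}{\nu}\Big)[t]
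+\frac{(\partial_2\nu)^2-\nu\,\partial_2^2\nu}{\nu^2}[t]\;\uopt(t)-r.
\end{equation}

\item The function $\dopt$ has three possible behaviors:
\begin{enumerate}
\item it is constant on each interval where
$p(t)>\frac{\partial_2\nu}{\nu}[t]$;
\item it satisfies the structure equation
\begin{equation}\label{structure}
\partial_2\nu\big(t,t-\dopt(t)\big)=r
\end{equation}
at each non-isolated point of the set where
$p(t)=\frac{\partial_2\nu}{\nu}[t]$, hence on each nondegenerate interval in
this set;
\item it is affine with slope $u^*$ on each interval where
$p(t)<\frac{\partial_2\nu}{\nu}[t]$.
\end{enumerate}

\item The transversality conditions
\begin{equation}\label{transv}
p(b^*)=0,\qquad
H^+(b^*):=\min_{0\leq u\leq u^*}H^+\big(b^*,\dopt(b^*),u,p(b^*),r\big)=0
\end{equation}
hold. If $\dopt(a)$ is interior to $I$, then also
$p(a)=\frac{\partial_2\nu}{\nu}[a]$.

\item If the area constraint is absent or slack, then $r=0$. Otherwise
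$\int_a^{b^*}\dopt(t)\md t=K$ and $r=-\kappa/\dopt(b^*)$, with $\kappa$ given by
\eqref{kappa}.
\end{enumerate}
\end{Thm}

\begin{Rem}
Equations \eqref{costate} and \eqref{structure} are (34) and (37) of \cite{AG},
and \eqref{transv} is their (29)--(30) for $H^+$. In case {\rm(c)} with $u^*=1$,
\eqref{pint} is their (36). In case {\rm(a)}, \eqref{pint} is the integrated
form of \eqref{costate} with $\uopt=0$, which is their (35). As in \cite{AG},
the conditions are necessary ones, and an optimal pair is assumed to exist. Two
points of the original statement have been made precise.
\begin{itemize}
\item[i.] The area saturation is printed there as $\dopt(b^*)=K$. It stands for
the condition $\int_a^{b^*}\dopt\md t=K$ of \cite[(32)]{AG}. This holds whenever
$r>0$, but not always (Example~\ref{ex}). If one imposes the equality $A=K$ in
\eqref{P}, as in \cite[(32)]{AG}, our proof still applies, since
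Section~\ref{ss:sat} restores the area exactly. Only the sign of $r$ is lost.
\item[ii.] The condition $b^*>a$ is implicit there. If $b^*=a$, then $A^*=0<K$,
and Section~\ref{ss:slack} applies except for the choice $\delta_\eps=-\eps$.
The theorem then holds with $r=0$ and $H^+(b^*)\geq0$. This inequality may be
strict (Example~\ref{ex}).
\end{itemize}
\end{Rem}

\begin{Rem}\label{r:mono}
A rate of the form \eqref{nu} is nondecreasing in $y$, so $\lambda\geq0$ and
$w=u^*$. For $u^*=1$, the continuation used in \eqref{key} is therefore de
Finetti's, which freezes the ruin level, and
$\kappa=(\nu+\partial_1\nu/\nu)[b^*]$.
\end{Rem}

\section{The L\'evy case revisited: the maximal slope is optimal}
\label{s:levy}

For a spectrally negative L\'evy process with scale function $W=W_q$, we have
$\nu(x,y)=\widetilde\nu(x-y)$, where $\widetilde\nu=W'/W$. The optimal shape
found in \cite[Lem.~12(1), Rem.~13]{AG} then follows from a change of variables.

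\begin{Lem}\label{l:levy}
Let Assumption~\ref{a:C1} hold, with $\nu(x,y)=\widetilde\nu(x-y)$. If $(d,b)$
is admissible for \eqref{P} and $d$ is not affine with slope $u^*$ on $[a,b]$,
then
\[
\bar d(t):=d(a)+u^*(t-a),\qquad \bar b:=a+\frac{d(b)-d(a)}{u^*}
\]
is an admissible pair with strictly smaller cost.
\end{Lem}

\begin{proof}
We have $\bar d(\bar b)=d(b)$, so the terminal costs agree. For continuous
$\varphi\geq0$,
\[
\int_a^b\varphi(d(t))\md t\geq\frac1{u^*}\int_a^b\varphi(d(t))d'(t)\md t
=\frac1{u^*}\int_{d(a)}^{d(b)}\varphi(z)\md z
=\int_a^{\bar b}\varphi(\bar d(t))\md t,
\]
and the inequality is strict if $\varphi>0$. Take $\varphi(z)=z$ for the area
and $\varphi=\widetilde\nu$ for the cost.
\end{proof}

For $u^*=1$, Remark~\ref{r:mono} gives $\kappa=(W''/W')(\dopt(b^*))$. So if
$b^*>a$ and the area constraint is slack, \eqref{r} is the classic smooth fit
equation $W''(\dopt(b^*))=0$.

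\begin{Exa}\label{ex}
For Brownian motion with positive drift and $q>0$, we have
$W(z)=e^{\Phi z}-e^{-\rho z}$ up to a constant factor, with $0<\Phi<\rho$. The
function $\widetilde\nu$ is strictly decreasing, and $W''$ changes sign once,
from negative to positive, at $c=2\log(\rho/\Phi)/(\Phi+\rho)$. Let $u^*=1$ and
$I=(0,d_0]$. By Lemma~\ref{l:levy}, only functions of slope $1$ matter, and for
these
\[
J(d,b)=\log W'(d(b))-\log W(d(a)).
\]
If $d_0<c$ and $K>(c^2-d_0^2)/2$, the optimum has $\dopt(a)=d_0$ and
$\dopt(b^*)=c$. Its area is $(c^2-d_0^2)/2$, so the constraint is not saturated.
If $d_0>c$, the optimum has $\dopt(a)=d_0$ and $b^*=a$, and
$H^+(b^*)=W''(d_0)/W'(d_0)>0$.
\end{Exa}

\end{document}
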